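# A short proof of convergence for batch gradient learning with smoothing $L_{1/2}$ regularization and adaptive momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Wu and Zurada studied batch gradient learning with a smoothed $L_{1/2}$ penalty and adaptive momentum for networks with one hidden layer. They proved that the gradient tends to zero, and that the weights converge if they remain in a compact set with finitely many stationary points. This paper gives a self-contained proof of about one page. The momentum term is eliminated by Pythagoras' theorem, because it only stretches one orthogonal component of the gradient step. The network and the penalty then enter through a single second derivative along a line. The constants are those of the original theorem, and the admissible interval of learning rates is longer by the factor $1+\alpha$, where $\alpha$ is the momentum factor.

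**Keywords:** Feedforward neural networks, Adaptive momentum, Smoothing $L_{1/2}$ regularization, Orthogonal projection, Convergence

## Background

A momentum term adds a multiple of the previous weight increment to each gradient step. If the multiple is chosen adaptively, the error can be made to decrease at every iteration. Convergence for rules of this kind was proved by Zhang et al. (2006) for networks without a hidden layer, and by Wu et al. (2008) for one hidden layer. Fan et al. (2016) combined a rule modelled on that of Shao and Zheng (2011) with the smoothed $L_{1/2}$ penalty of Wu et al. (2014). Their Theorem 1, which has an explicit bound on the learning rate, is the subject of this paper.

The proof of Fan et al. (2016) expands the hidden activations, the loss and the penalty separately. It reassembles the gradient from the first-order terms and estimates the remainders one at a time. Convergence of the weights is then obtained from a lemma quoted from Wu et al. (2010). Agarwal et al. (2017) carry out a similar layer-by-layer analysis for networks with skip connections, with another momentum rule and an unspecified constant.

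Related results in optimization have different hypotheses. Ho et al. (2021) analyse a proximal method under a Lipschitz condition on the gradient, which they examine for one hidden layer with linear output. Lapucci et al. (2024) treat momentum directions with a line search. Ibragimov and Jentzen (2026) cover many momentum methods at once, for Kurdyka–Łojasiewicz objectives and vanishing learning rates.

The present proof makes two simplifications. First, the momentum term is an orthogonal projection of the current gradient step, multiplied by $\alpha$. This removes the previous increment before any estimate is made. Second, the error is differentiated twice along a line and only then expanded. Its first-order term is therefore already the gradient, and no increments of hidden outputs arise.

The other ingredients are known. The constants and the bound on the second derivative of the penalty come from Fan et al. (2016). Deriving descent from a quadratic upper bound is the standard argument for gradient methods (Bertsekas 1999). Comparing both the decrease and the gradient with the step length follows the pattern of Attouch et al. (2013). The last step is a form of a classical argument associated with Ostrowski (see Ortega and Rheinboldt 1970, Sect. 14.1). All of these are proved here in the form needed.

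The next section recalls the algorithm. The theorem is stated in the "Convergence results" section, and the savings are described in the "Comparison with earlier proofs" section. The "Conclusions" section is followed by the complete proof in the "Appendix".

## Batch gradient method with smoothing $L_{1/2}$ regularization and adaptive momentum (BGSAM)

### Network and error function

The notation follows Fan et al. (2016), and all norms are Euclidean. The network has $p$ inputs, $q$ hidden units, one output and a transfer function $g:\mathbb R\to\mathbb R$. The training samples are $(\xi^j,O^j)\in\mathbb R^p\times\mathbb R$, $1\le j\le J$. The output weights are $w_0=(w_{10},\dots,w_{q0})^T$, and the weights entering hidden unit $i$ are $w_i=(w_{i1},\dots,w_{ip})^T$. The blocks $w_0,\dots,w_q$ form the vector $W\in\mathbb R^{q+pq}$.

Put $V=(w_1,\dots,w_q)^T$, $G(x)=(g(x_1),\dots,g(x_q))^T$ and $g_j(t)=\frac12(O^j-g(t))^2$. For $\lambda>0$ and $a>0$, the error function is

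$$
E(W)=\sum_{j=1}^J g_j\big(w_0\cdot G(V\xi^j)\big)+\lambda\sum_{i=1}^q\sum_{k=0}^p f(w_{ik})^{1/2},
\tag{1}
$$

where

$$
f(x)=\begin{cases}|x|, & |x|\ge a,\\[2pt] -\dfrac{x^4}{8a^3}+\dfrac{3x^2}{4a}+\dfrac{3a}{8}, & |x|<a.\end{cases}
$$

The function $f$ is $C^2$, with $f''(x)=\frac{3}{2a}\max\{0,\,1-x^2/a^2\}$. It is even and convex, so

$$
f\ge f(0)=\frac{3a}{8},\qquad 0\le f''\le\frac{3}{2a}.
\tag{2}
$$

The gradient of $E$ is written $E_W$, and its blocks are $E_{w_0},\dots,E_{w_q}$.

### Adaptive momentum

Let $W^0$ and $W^1$ be arbitrary, and write $\Delta W^n=W^{n+1}-W^n$. Given a learning rate $\eta>0$ and a momentum factor $\alpha\in(0,1)$, the algorithm sets

$$
\Delta w_i^n=-\eta E_{w_i}(W^n)+\alpha_{w_i}^n\Delta w_i^{n-1},\qquad 0\le i\le q,\quad n\ge1,
\tag{3}
$$

with

$$
\alpha_{w_i}^n=\begin{cases}\alpha\,\dfrac{-\eta E_{w_i}(W^n)\cdot\Delta w_i^{n-1}}{\|\Delta w_i^{n-1}\|^2}, & \text{if } E_{w_i}(W^n)\cdot\Delta w_i^{n-1}<0,\\[6pt] 0, & \text{otherwise.}\end{cases}
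\tag{4}
$$

## Convergence results

The theorem uses the following assumptions.

- **(A1)** $g$, $g'$ and $g''$ are bounded on $\mathbb R$.
- **(A2)** The sequence $\{w_0^n\}$ is bounded.
- **(A3′)** $0<\eta<\dfrac{1}{(M\lambda+C_1)(1+\alpha)}$, where $M=\dfrac{\sqrt6}{4\sqrt{a^3}}$ and $C_1$ is given by (5).
- **(A4)** The sequence $\{W^n\}$ lies in a compact set $\Phi$ for which $\Phi_0=\{W\in\Phi:E_W(W)=0\}$ is finite.

The constants, which are finite under (A1) and (A2), are

$$
\begin{aligned}
C_1&=J(1+C_2)C_3\max\{C_2^2,C_5^2\}+\tfrac12J(1+C_2)C_3+\tfrac12JC_3^2C_4^2C_5,\\
C_2&=\max\{\sqrt q\,C_3,\ (C_3C_4)^2\},\\
C_3&=\sup_{t\in\mathbb R,\ 1\le j\le J}\max\{|g(t)|,|g'(t)|,|g''(t)|,|g_j'(t)|,|g_j''(t)|\},\\
C_4&=\max_{1\le j\le J}\|\xi^j\|,\qquad C_5=\sup_n\|w_0^n\|.
\end{aligned}
\tag{5}
$$

**Theorem 1** *Let $E$ be given by (1), and let $\{W^n\}$ be generated by (3) and (4) from arbitrary $W^0$ and $W^1$. Suppose that (A1), (A2) and (A3′) hold. Then:*

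*(i) $E(W^{n+1})\le E(W^n)$ for $n\ge1$, and $\lim_{n\to\infty}E_W(W^n)=0$.*

*(ii) If (A4) also holds, then $\lim_{n\to\infty}W^n=W^*$ for some $W^*\in\Phi_0$.*

Assumption (A3) of Fan et al. (2016) is (A3′) with $(1+\alpha)^2$ in place of $1+\alpha$, so it implies (A3′). The other assumptions and the constants are identical. Theorem 1 therefore contains their theorem. (Their statement refers to their equation (1) for the error function. The function used in their algorithm and proof is their (11), which is (1) above.)

## Comparison with earlier proofs

The only earlier proof of this particular theorem that I know is the original one. Table 1 compares the two.

**Table 1** Ingredients of the two proofs

| | Fan et al. (2016) | This paper |
|---|---|---|
| Taylor or mean value expansions | Four | One |
| Reassembly of the gradient from coordinate formulas | Their (25)–(28) | Not needed |
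| Estimates for increments of hidden outputs | Their (19), (20) | Not needed |
| Second-order estimates | $\delta_1,\delta_2,\delta_3$ and a penalty remainder, each converted to a gradient bound | One directional derivative |
| Momentum | Carried through the expansions | Removed at the outset |
| Passage to the limit in (i) | Summation of squared gradients | Differences of a convergent sequence |
| Convergence of the weights | Lemma quoted without proof | Proved directly |

One could also assemble a proof from the textbook theory of descent methods. That route requires a Lipschitz constant for $E_W$ small enough to match (A3), a check that the steps are gradient-related, the convergence theorem for such steps, and Ostrowski's theorem on cluster points. The proof below follows the same descent principle with less work. It bounds the curvature only from above, so the negative term in $(\sqrt f)''$ is simply discarded. One orthogonal decomposition gives both inequalities needed for the step. Rounding to the nearest stationary point replaces the study of the set of cluster points.

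## Conclusions

The convergence of BGSAM follows from two independent facts. The update stretches one orthogonal component of the gradient step by $1+\alpha$, whatever the error function. The error function has curvature at most $2(M\lambda+C_1)$ wherever $\|w_0\|\le C_5$, whatever the algorithm. One use of Taylor's formula joins them and gives the theorem of Fan et al. (2016) for a longer interval of learning rates.

## Appendix

Put $K=M\lambda+C_1$. By (A1) and (2), $E$ is continuously differentiable, and it is twice differentiable along every line. The **proof of Theorem 1** has four steps.

**Step 1.** *For every $n\ge1$,*

$$
\eta^2\|E_W(W^n)\|^2\ \le\ \|\Delta W^n\|^2\ \le\ -\eta(1+\alpha)\,E_W(W^n)\cdot\Delta W^n.
\tag{6}
$$

*Proof* By (4), the momentum term in (3) equals $\alpha u_i$, where $u_i$ is either zero or the orthogonal projection of $-\eta E_{w_i}(W^n)$ onto the line spanned by $\Delta w_i^{n-1}$. In both cases $v_i=-\eta E_{w_i}(W^n)-u_i$ is orthogonal to $u_i$. Stacking the blocks gives

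$$
-\eta E_W(W^n)=u+v,\qquad \Delta W^n=(1+\alpha)u+v,\qquad u\cdot v=0.
$$

Thus (6) is the evident chain

$$
\|u\|^2+\|v\|^2\ \le\ (1+\alpha)^2\|u\|^2+\|v\|^2\ \le\ (1+\alpha)^2\|u\|^2+(1+\alpha)\|v\|^2.\qquad\square
$$

**Step 2.** *If $\|w_0\|\le C_5$ and $D$ is a unit vector with blocks $d_0,\dots,d_q$, then*

$$
\frac{d^2}{dt^2}E(W+tD)\Big|_{t=0}\le 2K.
\tag{7}
$$

*Proof* Fix $j$. Let $z(t)\in\mathbb R^q$ have entries $g\big((w_i+td_i)\cdot\xi^j\big)$, and put $h(t)=(w_0+td_0)\cdot z(t)$. Since $\sum_i\|d_i\|^4\le\sum_i\|d_i\|^2\le1$, the chain rule gives

$$
\|z\|\le\sqrt q\,C_3\le C_2,\qquad \|z'\|\le C_3C_4\le\sqrt{C_2},\qquad \|z''\|\le C_3C_4^2.
$$

At $t=0$, using $2\sqrt{C_2}\le1+C_2$ in the second line,

$$
\begin{aligned}
(h')^2&=(d_0\cdot z+w_0\cdot z')^2\le 2C_2^2+2C_2C_5^2\le2(1+C_2)\max\{C_2^2,C_5^2\},\\
|h''|&=|2d_0\cdot z'+w_0\cdot z''|\le 1+C_2+C_3C_4^2C_5.
\end{aligned}
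$$

By (5), the $j$th sample therefore contributes

$$
g_j''(h)(h')^2+g_j'(h)h''\le C_3\big((h')^2+|h''|\big)\le 2C_1/J
$$

to the left side of (7). For the penalty, (2) gives

$$
(\sqrt f)''=\frac{f''}{2\sqrt f}-\frac{(f')^2}{4f^{3/2}}\le\frac{3/(2a)}{2\sqrt{3a/8}}=2M,
$$

so its contribution is at most $2M\lambda\|D\|^2=2M\lambda$. Adding the contributions proves (7). $\square$

**Step 3.** *Statement (i) holds, and $\Delta W^n\to0$.*

*Proof* The set $\{W:\|w_0\|\le C_5\}$ is convex, so it contains the segment from $W^n$ to $W^{n+1}$. Apply Taylor's formula with Lagrange remainder on this segment, then use (7) and the second inequality in (6). For $n\ge1$ this gives

$$
E(W^{n+1})-E(W^n)\le E_W(W^n)\cdot\Delta W^n+K\|\Delta W^n\|^2\le-\left(\frac1{\eta(1+\alpha)}-K\right)\|\Delta W^n\|^2.
$$

The constant in parentheses is positive by (A3′). The nonnegative sequence $\{E(W^n)\}_{n\ge1}$ is therefore nonincreasing and converges. Its consecutive differences tend to zero, which forces $\Delta W^n\to0$. The first inequality in (6) now gives $E_W(W^n)\to0$. $\square$

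**Step 4.** *Statement (ii) holds.*

*Proof* By compactness, every subsequence of $\{W^n\}$ has a cluster point in $\Phi$. That point lies in $\Phi_0$, by Step 3 and the continuity of $E_W$. Hence $\Phi_0$ is nonempty, and $W^n-Z^n\to0$, where $Z^n$ is a point of $\Phi_0$ nearest to $W^n$. Since $\Delta W^n\to0$, it follows that $Z^{n+1}-Z^n\to0$. As $\Phi_0$ is finite, $Z^n$ is eventually equal to a fixed $W^*\in\Phi_0$. Thus $W^n\to W^*$. $\square$
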